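\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=28mm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{A Dvoretzky--Kiefer--Wolfowitz Inequality on Path Space\\ for the Quasi-Process of a L\'evy Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well the distribution of a L\'evy process can be recovered by shuffling the increments of one observed path. Let the record have length $T$ and let the horizon of interest be $S\le T$. We show that, with probability at least $1-2\exp(-c\epsilon^2T/S)$, shuffling estimates the probabilities of all increasing events of the path simultaneously to within $\epsilon$. The constant $c$ is universal. No condition is imposed on the process or on the sampling interval, and the exponent is optimal up to the value of $c$. For the larger class of events that increase with each increment, we find the exact limit of the uniform error. It tends to zero if and only if $(S/T)\log n\to0$, where $n$ is the number of observations and the increments have no atoms. Applications to ruin probabilities and dividend strategies are given.
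\end{abstract}

\section{Introduction}

Most quantities in risk theory depend on the whole path of the surplus. Examples are the probability of staying above a moving solvency requirement, the time spent in deficit, and the dividends paid before ruin. An insurer, however, observes only one path. When the surplus is a L\'evy process, Shimizu and Shiraishi (2022) proposed to produce more paths by permuting the observed increments, and called the result a ``quasi-process''. They used it to estimate the optimal dividend barrier. From simulations they also suggested something much broader, namely that these paths approximate the distribution of the process itself. This paper determines in what sense, and how fast, they do.

Earlier results in risk theory treat one functional or a finite-dimensional family. Sample reuse for the ruin probability goes back to Frees (1986) and Croux and Veraverbeke (1990), and scale functions are estimated by Irie and Shimizu (2024). Shimizu and Shiraishi (2026) prove a uniform law of large numbers for quasi-processes when the contrast is bounded and Lipschitz in a Euclidean parameter. They use the blocking argument of Hoeffding (1963), by which shuffling is at least as accurate as cutting the record into $T/S$ independent paths. In learning theory, Guo et al.\ (2019, 2021) showed that monotone problems on an $m$-fold product distribution can be learned to accuracy $\epsilon$ from $m/\epsilon^2$ samples, up to logarithmic factors. Holzman et al.\ (2026) also use product structure to estimate classes on which the empirical mean fails. In our problem $m$ is the number of sampling times in the horizon, so any logarithm of $m$ diverges under high-frequency sampling.

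Our main result (Theorem 1) is the inequality
\[
\PP\Bigl(\sup_{A}\bigl|\hat P_n(A)-P(A)\bigr|>\epsilon\Bigr)\le 2\exp\Bigl(-c\,\epsilon^2\,\frac TS\Bigr).
\]
Here $P$ is the law of the path at the sampling times in $[0,S]$, $\hat P_n$ is the law of the quasi-process given the data, and $A$ runs over all events that are preserved when the path is raised. For a horizon of one step this is the inequality of Dvoretzky, Kiefer and Wolfowitz (1956). Since the bound does not involve the sampling interval, it extends to continuous observation (Theorem 2). It cannot be obtained by blocking, because the error of $T/S$ independent paths on this class can be arbitrarily close to one (Proposition 1). For events that merely increase with each increment, a logarithm does appear, and we compute its effect exactly (Theorem 3).

The main new ingredient is Lemma 3. It says that every functional that increases with the path has an almost affine influence function, except at the largest increments. Thus, to first order, all the small increments together act as a single unknown parameter.

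The two classes of functionals are introduced in Section 2. Section 3 defines the estimator and compares it with resampling with replacement. Section 4 contains the main results, and Section 5 applies them. Section 6 collects the proofs.

\section{Increasing Functionals of the Surplus}

Let $X=(X_t)_{t\ge0}$ be any real L\'evy process with $X_0=u$. It is observed at $t_k=kh$, $k=0,\dots,n$, and $T=nh$. The increments $\Delta_kX=X_{t_k}-X_{t_{k-1}}$ are i.i.d., and we denote their law by $F$. Except in Theorem 2 we use nothing else, so $F$ may be any distribution on $\R$.

Fix a horizon $S=mh$ with $1\le m\le n$. We identify a path on $\{t_0,\dots,t_m\}$ with its vector of increments $x\in\R^m$ and put $P=F^{\otimes m}$. We write $Qf=\int f\,dQ$ and $\|Q-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf-Pf|$. The symbols $c$ and $C$ denote universal positive constants, and $a\lesssim b$ means $a\le Cb$.

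\begin{definition}
Write $x\preceq y$ if $x_1+\dots+x_k\le y_1+\dots+y_k$ for all $k\le m$. Let $\M_m$ be the class of Borel functions $f:\R^m\to[0,1]$ that are nondecreasing for $\preceq$. Let $\I_m$ be the class of Borel functions $f:\R^m\to[0,1]$ that are nondecreasing in each coordinate.
\end{definition}

Clearly $\M_m\subset\I_m$. Membership in $\M_m$ means only that a higher surplus is never worse. The class contains the indicator of survival above an arbitrary moving boundary, the indicator of no Parisian ruin for any delay, and the indicator of reaching one boundary before falling below another. Barrier dividends are different. Raising the path temporarily can trigger a payment that later causes ruin, so in general they give members of $\I_m$ only (see Section 5).

\section{Estimation of the Path Distribution}

Let $\Lambda_n$ be the set of permutations of $\{1,\dots,n\}$, and let $F_n$ be the empirical distribution of $\Delta_1X,\dots,\Delta_nX$.

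\begin{definition}
The \emph{quasi-process distribution} $\hat P_n$ and the \emph{bootstrap distribution} $P_n^*$ on $\R^m$ are
\[
\hat P_nf=\frac1{n!}\sum_{i\in\Lambda_n}f(\Delta_{i(1)}X,\dots,\Delta_{i(m)}X),\qquad P_n^*=F_n^{\otimes m}.
\]
\end{definition}

The estimator of Shimizu and Shiraishi (2022) is a Monte Carlo evaluation of $\hat P_n$. The distances of $\hat P_n$ and $P_n^*$ from $P$ over $\M_m$ or $\I_m$ are measurable. Indeed, each is a maximum over the finitely many upper and lower sets generated by atoms of the estimator.

The total variation distance between $\hat P_n$ and $P_n^*$ is in general small only when $m^2/n$ is small (Diaconis and Freedman, 1980). Since $m^2/n=S^2/(Th)$, this fails at high frequency. On $\M_m$ we can do better, using the following stability property.

\begin{lemma}
Let $f\in\M_m$, $k<m$ and $I\subset\{1,\dots,k\}$. Let $x,x'$ be random vectors in $\R^m$ with the same first $k$ coordinates. Suppose that $x_j$, $j\in I$, are independent, and that the coordinates of $x$ and $x'$ outside $I$ are nonrandom. Put $B=\max_{l}|\sum_{i\le l}(x_i-x_i')|$. If each $\chi_j$ is the projection of $\R$ onto a closed interval of length $M>0$, then
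\[
\E|f(x)-f(x')|\le 2(B+M)\Bigl(\sum_{j\in I}\Var\chi_j(x_j)\Bigr)^{-1/2}.
\]
\end{lemma}

This is a Kolmogorov--Rogozin bound for monotone functions, of the kind studied by Aizenman et al.\ (2009). We prove it by the covariance argument familiar from Stein's method (Chen and Shao, 2001). Together with a grouping idea that Peres (2004) used for weighted majority functions, it gives a deterministic comparison.

\begin{lemma}
For all values of the data and all $m\le n$, we have $\|\hat P_n-P_n^*\|_{\M_m}\le C\sqrt{m/n}$.
\end{lemma}

\section{Uniform Convergence Results}

For $f\in\M_m$ and a distribution $G$ on $\R$, define the uncentred influence function
\[
g_{f,G}(y)=\sum_{i=1}^m\int f(x_1,\dots,x_{i-1},y,x_{i+1},\dots,x_m)\prod_{j\ne i}G(dx_j).
\]
It is nondecreasing and takes values in $[0,m]$.

\begin{lemma}
We have $\Var_Gg_{f,G}\le m/4$. If $a\le b$ and both $G((-\infty,a])$ and $G([b,\infty))$ are at least $p>0$, then
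\[
\inf_{\alpha,\beta\in\R}\Bigl(\int_{[a,b]}\bigl(g_{f,G}(y)-\alpha-\beta y\bigr)^2G(dy)\Bigr)^{1/2}\le 9\sqrt m\,(mp)^{-1/10}.
\]
\end{lemma}

The next lemma shows that functions with these properties form a small class. Let $q:(0,1)\to\R$ be the quantile function of $F$. Put $v_j=2^j/m$ and $K_j=[v_j,1-v_j]$, and let $J$ be the least $j\ge0$ with $v_j>1/8$. Let $\G$ consist of the nondecreasing functions $\gamma$ on $(0,1)$ such that
\begin{equation}\label{G}
\|\gamma\|_{L^2(0,1)}<1,\qquad \sup|\gamma|<\sqrt m,\qquad
\inf_{\alpha,\beta}\|\gamma-\alpha-\beta q\|_{L^2(K_j)}<2^{-j/10}\quad(0\le j<J).
\end{equation}

\begin{lemma}
Let $V_1,\dots,V_n$ be independent and uniform on $(0,1)$, with $n\ge m$. For $y>0$, with probability at least $1-e^{-y}$,
\[
\Gamma_n:=\sup_{\gamma\in\G}\Bigl|\frac1n\sum_{i=1}^n\gamma(V_i)-\int_0^1\gamma\Bigr|\le C\Bigl(\frac{1+\sqrt y}{\sqrt n}+\frac{\sqrt m\,y}{n}\Bigr).
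\]
\end{lemma}

Lemmas 2--4 lead to the main result.

\begin{theorem}
There is a universal constant $c>0$ such that, for every $F$, all $1\le m\le n$ and all $\epsilon>0$,
\[
\PP\bigl(\|\hat P_n-P\|_{\M_m}>\epsilon\bigr)\le2\exp(-c\,\epsilon^2n/m)=2\exp(-c\,\epsilon^2T/S).
\]
In particular, $\E\|\hat P_n-P\|_{\M_m}\le C\sqrt{S/T}$. The same bounds hold for $P_n^*$.
\end{theorem}

We have not tried to optimize $c$. Apart from its value, no estimator does better, even for a single event. Let $\Phi$ be the standard normal distribution function.

\begin{proposition}
\emph{(i)} Let $0<\epsilon\le1/6$. For every estimator of $\PP(X_S>u)$ there is a Brownian motion with drift under which its error exceeds $\epsilon$ with probability at least $\Phi(-3\epsilon\sqrt{T/S})$.

\emph{(ii)} Suppose that $F$ has no atoms, and let $Q_N$ be the empirical measure of $N$ independent paths with law $P$. Then $\E\|Q_N-P\|_{\M_m}\ge1-N/\sqrt{\pi m}$.
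\end{proposition}

Theorem 1 concerns the surplus at the sampling times. Suppose now that $X$ is observed continuously on $[0,T]$, and let $0<S\le T$. Let $\mathcal S_l$ be the $\sigma$-field of events of this path that are invariant under rearranging its $2^l$ consecutive pieces of equal length. Let $\hat P_T$ be the conditional law of $(X_t)_{t\le S}$ on $D[0,S]$ given $\bigcap_l\mathcal S_l$. This is the result of shuffling infinitely finely. It keeps $X_T$, the Gaussian coefficient and the jump sizes, and redraws the jump times and the Brownian bridge (Kallenberg, 1973); we shall not need this description. Call $A\subset D[0,S]$ increasing if every path lying pointwise above a member of $A$ belongs to $A$.

\begin{theorem}
For every L\'evy process and every $\epsilon>0$, outside an event of probability at most $2\exp(-c\,\epsilon^2T/S)$,
\[
\bigl|\hat P_T(A)-\PP\bigl((X_t)_{t\le S}\in A\bigr)\bigr|\le\epsilon\quad\text{for all increasing Borel sets }A\subset D[0,S].
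\]
\end{theorem}

On the larger class $\I_m$ the sampling frequency matters.

\begin{theorem}
\emph{(i)} For every $F$, $n\ge2$ and $m\le n$, we have $\E\|\hat P_n-P\|_{\I_m}\le C\sqrt{m\log n/n}$.

\emph{(ii)} Let $m$ and $F$ depend on $n$, where $F$ has no atoms. If $m\log n/n\to\lambda\in[0,\infty]$, then
\[
\|\hat P_n-P\|_{\I_m}\stackrel{p}{\to}2\Phi(\sqrt\lambda/2)-1.
\]
\end{theorem}

The increments have no atoms whenever $X$ has a Gaussian part or an infinite L\'evy measure (Sato, 1999, Theorem 27.4). For such a process, fix $S$ and let $h\to0$ and $T\to\infty$. The quasi-process is then always uniformly consistent on $\M_m$. It is uniformly consistent on $\I_m$ if and only if $\log(1/h)=o(T)$. The upper bounds in Theorem 3 compare the data with a stochastically ordered smooth law, as Guo et al.\ (2019, 2021) do. Taking that law to be the Grenander estimator makes the comparison asymptotically exact.

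\section{Applications}

\subsection{Ruin probabilities}

Theorem 1 gives one confidence band, of half-width $\{S\log(2/\delta)/(cT)\}^{1/2}$ and level $1-\delta$, for all the ruin probabilities mentioned in Section 2. It holds simultaneously over the initial capital, the boundary and the notion of ruin. These may therefore be chosen after looking at the data and at earlier simulations. If the chosen probability is then evaluated with $\alpha$ fresh random permutations, Hoeffding's inequality bounds the additional error by $\epsilon$ with probability $1-2e^{-2\alpha\epsilon^2}$. So $\alpha$ of order $T/S$ suffices.

Discounting allows an infinite horizon. For any of these ruin times $\tau$ and $r>0$, we have $1-e^{-r\tau}=\int_0^\infty re^{-rs}\bm1_{\{\tau>s\}}ds$. Estimate $\PP(\tau>s)$ by shuffling for $s\le T$, and by zero for $s>T$. The expected supremum, over all such $\tau$, of the resulting error in $\E[e^{-r\tau}]$ is at most
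\[
C\int_0^\infty re^{-rs}\sqrt{s/T}\,ds\lesssim(rT)^{-1/2}.
\]

\subsection{Dividend strategies}

Consider a payout schedule $d_1,\dots,d_m\ge0$ with total at most one. Let $\tau$ be the first $k$ with $u+\sum_{i\le k}(x_i-d_i)<0$. The value $\sum_{k\le m,\,k<\tau}e^{-rt_k}d_k$ belongs to $\M_m$. Hence a maximizer of the estimated value, over any set of schedules, has expected regret at most $C\sqrt{S/T}$.

For a time-dependent barrier $\vartheta=(\vartheta_1,\dots,\vartheta_m)$, put $U_0=u$ and $U_k=\vartheta_k\wedge(U_{k-1}+x_k)$. Let $\tau$ be the first $k$ with $U_k<0$, and set
\[
h^\vartheta(x)=\sum_{k\le m,\,k<\tau}e^{-rt_k}(U_{k-1}+x_k-\vartheta_k)_+ .
\]
By induction each $U_k$ is nondecreasing in each $x_i$, and so are $\tau$ and $h^\vartheta$. Thus $\varphi\circ h^\vartheta\in\I_m$ for every nondecreasing utility $\varphi$ with values in $[0,1]$. By Theorem 3(i), a maximizer of $\hat P_n(\varphi\circ h^\vartheta)$ over any set of such barriers has expected regret at most $C\sqrt{S\log n/T}$.

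\section{Proofs}

\subsection{Proof of Lemma 1}

Integrating over the level sets of $f$, we may assume that $f=\bm1_A$. Let $e_1,\dots,e_m$ be the unit vectors and put
\[
Z(x)=\sup\{z\in\R:x-ze_{k+1}\in A\}\in[-\infty,\infty].
\]
We have $x-Be_{k+1}\preceq x'\preceq x+Be_{k+1}$. So $f(x)\ne f(x')$ implies $|Z(x)|\le B$. For $j\le k$ and $t\ge0$ we have $x\preceq x+te_j-te_{k+1}$, whence
\begin{equation}\label{slack}
Z(x+te_j)\ge Z(x)+t.
\end{equation}

Let $\zeta$ be the projection of $Z(x)$ onto $[-B-M,B+M]$. Let $\zeta_j$ be the same quantity after $x_j$ is replaced by an independent copy $\tilde x_j$. By (\ref{slack}), the product of $\zeta-\zeta_j$ and $\chi_j(x_j)-\chi_j(\tilde x_j)$ is nonnegative. On $\{|Z(x)|\le B\}$ we also have
\[
|\zeta-\zeta_j|\ge|x_j-\tilde x_j|\wedge M\ge|\chi_j(x_j)-\chi_j(\tilde x_j)|.
\]
Integrating first over $\tilde x_j$, we obtain
\[
2\operatorname{Cov}(\chi_j(x_j),\zeta)=\E\bigl[(\chi_j(x_j)-\chi_j(\tilde x_j))(\zeta-\zeta_j)\bigr]\ge\Var\chi_j(x_j)\;\PP(|Z(x)|\le B).
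\]
Sum over $j\in I$. By the Cauchy--Schwarz inequality the sum of the left sides is at most $2(B+M)(\sum_{j\in I}\Var\chi_j(x_j))^{1/2}$. \qed

\subsection{Proof of Lemma 2}

We may assume that $n\ge4m$. Fix the data and $f\in\M_m$.

\emph{A coupling.} Let $y_1,\dots,y_n$ be the data in uniformly random order. Independently, take independent indices $\kappa(1),\dots,\kappa(m)$, where $\kappa(i)$ equals each $j<i$ with probability $1/n$ and equals $i$ otherwise. Given $\kappa(1),\dots,\kappa(i-1)$ and the items in the first $i-1$ places, the item in place $\kappa(i)$ is uniform among all $n$ items. Hence $(y_i)_{i\le m}$ has law $\hat P_n$, and $(y_{\kappa(i)})_{i\le m}$ has law $P_n^*$.

For each $i$ with $\kappa(i)<i$, draw the edge $E_i=\{\kappa(i),i\}$. Colour the edges in increasing order of $i$, giving $E_i$ the least positive integer not used by an earlier edge through $\kappa(i)$. No earlier edge contains $i$, so edges of one colour are disjoint. The number of edges $E_{i'}$, $i'\le i$, through a given vertex is a sum of independent indicators with total mean at most $i/n$. A union bound therefore gives
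\begin{equation}\label{colour}
\PP(E_i\text{ exists and has colour }\ell)\le(i/n)^\ell .
\end{equation}

We pass from $(y_i)$ to $(y_{\kappa(i)})$ in stages $k=1,2,4,\dots$, with $k<m$. Stage $k$ replaces the coordinates $k<i\le2k\wedge m$, one colour at a time. Let $I$ be the set of $j\le k$ that lie on no edge $E_i$ with $i\le2k\wedge m$. By Markov's inequality,
\begin{equation}\label{free}
\PP(|I|<k/2)\le4k/n.
\end{equation}

\emph{One colour in one stage.} Condition on $\kappa$ and suppose that $|I|\ge k/2$. Let $x$ and $x'$ be the vectors before and after the step. Let $D$ be the set of replaced coordinates, with $d=|D|\ge1$. We claim that
\begin{equation}\label{step}
\E\bigl[|f(x)-f(x')|\bigm|\kappa\bigr]\le49\sqrt{d/k}.
\end{equation}

The pairs $E_i$ ($i\in D$) and $\{j,m+j\}$ ($j\in I$) are disjoint. Exchange the two values of $y$ within each pair, independently with probability $1/2$. This does not change the law of $y$. Condition on the values before the exchanges, and put
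\[
R^2=\sum_{i\in D}(y_i-y_{\kappa(i)})^2,\qquad \delta_j=|y_j-y_{m+j}|\quad(j\in I).
\]
Choose $L=\lfloor|I|/d\rfloor$ disjoint subsets of $I$ of size $d$, depending only on $\kappa$. Let $L'$ be the number of these subsets on which $\sum\delta_j^2\ge R^2$.

If $R=0$, then $x=x'$. Suppose that $R>0$. The differences $x_i-x_i'$, $i\in D$, have independent fair signs. By Doob's inequality, the quantity $B$ of Lemma 1 has conditional mean at most $2R$. Condition also on the exchanges in the pairs $E_i$. For $j\in I$, the value $y_j$ enters $x$ and $x'$ only as coordinate $j$, and $y_{m+j}$ does not enter. So Lemma 1 applies. Take $M=R$, and let the interval of $\chi_j$ start at $y_j\wedge y_{m+j}$. Then
\[
\sum_{j\in I}\Var\chi_j(x_j)=\frac14\sum_{j\in I}(\delta_j\wedge R)^2\ge\frac{L'R^2}4 .
\]
Hence the mean of $|f(x)-f(x')|$ over all the exchanges is at most
\[
1\wedge\frac{12}{\sqrt{L'}}\le\frac{17}{\sqrt{L'+1}}.
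\]

Given only $\kappa$, the variable $R^2$ and the $L$ sums $\sum\delta_j^2$ are exchangeable. So $L'+1$ stochastically dominates a uniform variable on $\{1,\dots,L+1\}$. Therefore $\E[(L'+1)^{-1/2}\mid\kappa]\le2/\sqrt{L+1}\le2\sqrt{2d/k}$, which proves (\ref{step}).

\emph{Summation.} For colour $\ell$, (\ref{colour}) gives $\E d\le k(2k/n)^\ell$. By (\ref{free}), (\ref{step}) and Jensen's inequality, stage $k$ changes the expectation of $f$ by at most
\[
\frac{4k}n+49\sum_{\ell\ge1}\Bigl(\frac{2k}n\Bigr)^{\ell/2}\lesssim\sqrt{\frac kn}.
\]
Summing over the dyadic $k<m$ proves the lemma. \qed

\subsection{Proof of Lemma 3}

Write $g=g_{f,G}=\sum_ig_i$, where $g_i$ is the $i$th term of the definition. Under $G^{\otimes m}$, the centred variables $g_i(x_i)$ are the projections of $f$ onto mutually orthogonal subspaces. So $\sum_i\Var_Gg_i\le\Var f\le1/4$, and $\Var_Gg\le m/4$.

For the second claim we may assume that $M:=b-a>0$. Let $\chi$ be the projection onto $[a,b]$, with mean $\mu$ and variance $s^2$ under $G$. Then
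\[
\frac{pM^2}2\le p\{(\mu-a)^2+(b-\mu)^2\}\le s^2\le\frac{M^2}4 .
\]
Define $\eta$ by $\eta^5=M/(s\sqrt m)$, so that $\eta\le(2/(mp))^{1/10}$. As $8\cdot2^{1/10}<9$, it suffices to bound the infimum by $8\eta\sqrt m$. By the first claim we may assume that $\eta\le1$. Put
\[
\epsilon=\eta/\sqrt m,\qquad k=\lceil\eta^2m\rceil\le m .
\]
Since $\eta^2m\ge\eta^{10}m\ge4$, we have $\eta^2m\le k\le2\eta^2m$.

By duality, it suffices to show that $G(gw)\le8\eta\sqrt m$ for every $w$ that vanishes off $[a,b]$ and satisfies
\[
Gw^2=1,\qquad Gw=0,\qquad\int y\,w(y)\,G(dy)=0.
\]
With $x\sim G^{\otimes m}$ we have $G(gw)=\sum_i\E[f(x)w(x_i)]$. The terms with $i\le k$ sum to at most $\sqrt k/2\le\eta\sqrt m$, by the Cauchy--Schwarz inequality. This settles the case $k=m$, so let $k<m$.

Let $w_\pm$ be the positive and negative parts of $w$, and put $\theta=Gw_+=Gw_-\in(0,1]$. Define probability measures
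\[
G_\pm=(1-\epsilon\theta+\epsilon w_\pm)\,G,\qquad Q_\pm=G^{\otimes k}\otimes G_\pm^{\otimes(m-k)}.
\]
Expanding the product, we can write the density of $Q_\pm$ with respect to $G^{\otimes m}$ as
\[
1+\epsilon\sum_{i>k}(w_\pm(x_i)-\theta)+\rho_\pm .
\]
Here $\E\rho_\pm=0$, and orthogonality gives $\E\rho_\pm^2\le e^{\eta^2}-1-\eta^2\le\eta^4$. Since $\Var f\le1/4$,
\begin{equation}\label{lin}
\epsilon\sum_{i>k}\E[f(x)w(x_i)]\le\eta^2+Q_+f-Q_-f.
\end{equation}

We couple $x^\pm\sim Q_\pm$ coordinate by coordinate, independently. The first $k$ coordinates agree. For $i>k$, with probability $1-\epsilon\theta$ both coordinates equal one draw from $G$. Otherwise they are independent draws from $w_+G/\theta$ and $w_-G/\theta$. These two laws have the same mean. So $x_i^+-x_i^-$ is centred, and
\[
\E(x_i^+-x_i^-)^2\le\epsilon\int(y-\mu)^2|w(y)|\,G(dy)\le\epsilon M\,G(|\chi-\mu|\,|w|)\le\epsilon Ms.
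\]
By Doob's inequality, the maximal distance $B$ between the two paths satisfies $\E B\le2\sqrt{m\epsilon Ms}$. Apply Lemma 1 with $I=\{1,\dots,k\}$ and $\chi_j=\chi$, conditionally on the later coordinates. Since $\epsilon M/s=\eta^6$, we get
\[
Q_+f-Q_-f\le\frac{4\sqrt{m\epsilon Ms}+2M}{s\sqrt k}=(4\eta^3+2\eta^5)\sqrt{\frac mk}\le6\eta^2 .
\]
By (\ref{lin}), the terms with $i>k$ sum to at most $7\eta^2/\epsilon=7\eta\sqrt m$. \qed

\subsection{Proof of Lemma 4}

We use three standard results. In them, $\Gamma$ denotes the supremum over a class of the absolute difference between the sample mean and the expectation.
\begin{itemize}
\item[(a)] Monotone functions with values in $[0,1]$ satisfy $\log N_{[\,]}(\epsilon)\lesssim1/\epsilon$ in $L^2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).
\item[(b)] If all members of a class have $L^2$ norm less than $\delta$ and are bounded by $b$, then $\sqrt n\,\E^*\Gamma\lesssim H+bH^2/(\delta^2\sqrt n)$, where $H=\int_0^\delta(1+\log N_{[\,]}(\epsilon))^{1/2}d\epsilon$ (ibid., Lemma 3.4.2).
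\item[(c)] For a countable class with variances at most one and bound $b$, we have $\Gamma\lesssim\E\Gamma+\sqrt{y/n}+by/n$ with probability at least $1-e^{-y}$ (Talagrand's inequality; see Massart, 2000).
\end{itemize}
The inequalities in (\ref{G}) are strict. So $\Gamma_n$ is unchanged if $\G$ is restricted to its continuous piecewise linear members with rational nodes and values. By (c), it remains to prove that $\sqrt n\,\E\Gamma_n\lesssim1$.

Partition $(0,1)$ into $A_0=(0,1)\setminus K_1$, $A_j=K_j\setminus K_{j+1}$ for $0<j<J$, and $A_J=K_J$. If $J=0$, take just $A_0=(0,1)$. Each $A_j$ consists of at most two intervals of length at most $8v_j$. For $\gamma\in\G$ and $0\le j<J$, let $\pi_j=\alpha_j+\beta_jq$ be the projection of $\gamma$ onto the span of $1$ and $q$ in $L^2(K_j)$. Put $\pi_{-1}=0$. Then
\begin{equation}\label{dec}
\gamma=\sum_{j=0}^J(\gamma-\pi_{j-1})\bm1_{A_j}+\sum_{j=0}^{J-1}(\pi_j-\pi_{j-1})\bm1_{K_{j+1}} .
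\end{equation}
By (\ref{G}), the $j$th term of either sum has $L^2$ norm less than $\delta_j=3\cdot2^{-j/10}$.

The $j$th term of the second sum lies in a space of dimension at most two that does not depend on $\gamma$. Expanding in an orthonormal basis shows that it contributes at most $\sqrt2\,\delta_j$ to $\sqrt n\,\E\Gamma_n$.

Now consider the first sum. For $j\ge1$, both $\gamma$ and $\pi_{j-1}$ are monotone and have norm at most one in $L^2(K_{j-1})$. Every point of $K_j$ is at distance at least $v_{j-1}$ from both ends of $K_{j-1}$. So both functions are bounded on $K_j$ by $v_{j-1}^{-1/2}$. For $j=0$ we have $|\gamma|\le v_0^{-1/2}$. Thus, on each interval of $A_j$, the $j$th term is a difference of monotone functions bounded by $2v_j^{-1/2}$. After rescaling, (a) gives $\log N_{[\,]}(\epsilon)\lesssim1/\epsilon$ in $L^2(0,1)$ for the class of these terms. By (b) and $n\ge m$, their contribution is at most a constant times
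\[
\sqrt{\delta_j}+\frac1{\delta_j\sqrt{nv_j}}\lesssim2^{-j/20}+2^{-2j/5}.
\]
All the contributions are summable over $j$. \qed

\subsection{Proof of Theorem 1}

We may take $\Delta_iX=q(V_i)$ with $V_i$ independent and uniform. Put $G_t=(1-t)F+tF_n$. For $f\in\M_m$, differentiating the polynomial $t\mapsto G_t^{\otimes m}f$ gives
\begin{equation}\label{interp}
P_n^*f-Pf=\int_0^1(F_n-F)\,g_{f,G_t}\,dt.
\end{equation}
We claim that, for every $t<1$ and all values of the data,
\[
\gamma_t:=\frac{(1-t)^{3/5}}{10\sqrt m}\bigl(g_{f,G_t}\circ q-Fg_{f,G_t}\bigr)\in\G .
\]
Indeed, $F\le G_t/(1-t)$, so Lemma 3 gives $\Var_Fg_{f,G_t}\le m/(4(1-t))$. Together with $0\le g_{f,G_t}\le m$, this yields the first two conditions in (\ref{G}). For the third, apply Lemma 3 to $G_t$ with $a=q(v_j)$, $b=q(1-v_j)$ and $p=(1-t)v_j$. Since $q$ maps $K_j$ into $[a,b]$,
\[
\inf_{\alpha,\beta}\|g_{f,G_t}\circ q-\alpha-\beta q\|_{L^2(K_j)}\le(1-t)^{-1/2}\cdot9\sqrt m\,\{(1-t)2^j\}^{-1/10}.
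\]
This proves the claim.

The class $\G$ does not depend on the data, and $\int_0^1(1-t)^{-3/5}dt=5/2$. So (\ref{interp}) gives $\|P_n^*-P\|_{\M_m}\le25\sqrt m\,\Gamma_n$. Put $\delta=\sqrt{m/n}$. By Lemmas 2 and 4, with probability at least $1-e^{-y}$, both $\|P_n^*-P\|_{\M_m}$ and $\|\hat P_n-P\|_{\M_m}$ are at most
\[
C(\delta+\delta\sqrt y+\delta^2y).
\]
We may assume that $\epsilon\le1$. Take $y=c\epsilon^2/\delta^2$. If $y\le\log2$, the asserted bound is trivial. Otherwise $\delta\le2\sqrt c\,\epsilon$, and the last display is at most $C(3\sqrt c+c)\epsilon$. This is at most $\epsilon$ for a small universal $c$. Integrating the tail gives the bound on the mean. \qed

\subsection{Proof of Proposition 1}

(i) Take unit variance, and drift $0$ or $6\epsilon/\sqrt S$. The two target values are $1/2$ and $\Phi(6\epsilon)$. By concavity, $\Phi(6\epsilon)-1/2\ge6\epsilon(\Phi(1)-1/2)>2\epsilon$. So an estimate with error at most $\epsilon$ identifies the drift. By the Neyman--Pearson lemma, the two error probabilities of any test between these drifts sum to at least $2\Phi(-3\epsilon\sqrt{T/S})$.

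(ii) Let $A$ be the set of paths lying above at least one of the $N$ sampled paths. Then $\bm1_A\in\M_m$ and $Q_N(A)=1$. The difference of two independent paths is a random walk with symmetric atomless steps. By the theorem of Sparre Andersen (1954), it stays nonnegative for $m$ steps with probability $\binom{2m}m4^{-m}\le(\pi m)^{-1/2}$. Hence $\E P(A)\le N/\sqrt{\pi m}$. \qed

\subsection{Proof of Theorem 2}

Take $n=2^l$, $h=T/n$ and $m=\lfloor S/h\rfloor$, with $l$ large. Let $X^{(l)}_t=X_{h\lfloor t/h\rfloor}$ for $t\le S$. Let $P_l$ be the law of $X^{(l)}$, and let $Q_l$ be its conditional law given $\mathcal S_l$. Then $Q_l$ is the image of $\hat P_n$ on $D[0,S]$. Almost surely $X^{(l)}\to X$ in the Skorokhod topology. Hence $P_l$ converges weakly to the law $P_\infty$ of $(X_t)_{t\le S}$. The $\sigma$-fields $\mathcal S_l$ decrease. The reverse martingale theorem, with dominated convergence for conditional expectations, therefore gives $Q_l\to\hat P_T$ weakly almost surely. Let $d_l$ be the value of $\|\hat P_n-P\|_{\M_m}$ at level $l$.

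Fix an outcome for which $Q_l\to\hat P_T$, an increasing Borel set $A$, and $\eta>0$. Choose compact sets $K\subset A$ and $L$ such that $\hat P_T(K)\ge\hat P_T(A)-\eta$ and $Q_l(L)\ge1-\eta$ for all $l$. Let $A_\delta$ be the set of paths lying above some element of $L$ within distance $\delta$ of $K$, inclusive. The pointwise order is closed in the Skorokhod topology. By compactness, $A_\delta$ is therefore closed and increasing, and $\bigcap_{\delta>0}A_\delta\subset A$. The portmanteau theorem gives
\[
\hat P_T(A)-2\eta\le\liminf_lQ_l(A_\delta)\le P_\infty(A_\delta)+\liminf_ld_l .
\]
Letting $\delta\to0$ and then $\eta\to0$, we obtain $\hat P_T(A)-P_\infty(A)\le\liminf_ld_l$. The same argument for the reversed order, applied to $A^c$, bounds the opposite difference. Finally $n/m\ge T/S$, so Fatou's lemma and Theorem 1 give $\PP(\liminf_ld_l>\epsilon)\le2\exp(-c\epsilon^2T/S)$. \qed

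\subsection{Proof of Theorem 3}

Composition with $q$ in each coordinate preserves monotonicity. So the error for $F$ is at most the error for the uniform law, with equality when $F$ has no atoms. We may therefore take the data to be uniform variables $V_1,\dots,V_n$. Let $D$ be the supremum of $\hat P_nf-Pf$ over the coordinatewise nonincreasing Borel $f$ with values in $[0,1]$. By the symmetry $v\mapsto1-v$, the error $\|\hat P_n-P\|_{\I_m}$ is the maximum of two variables distributed as $D$. It suffices to treat $D$.

Part (i) is trivial for $m>n/2$, and it implies (ii) for $\lambda=0$. Since $D$ is nondecreasing in $m$, the case $\lambda=\infty$ follows from the case of finite $\lambda$. So we assume that $m\le n/2$, and in (ii) that $0<\lambda<\infty$.

\emph{Step 1: the Grenander estimator.} Let $H_N$ be the empirical distribution function of $N$ uniform variables, where $n/2\le N\le n$. Let $1+w$ be the left derivative of its least concave majorant on $[0,1]$. Compare the linear piece containing $v$ with the chord from $0$ to its right end, and with the chord from its left end to $1$. This gives
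\[
|w(v)|\le\sup_{z\ge v}\frac{|H_N(z)-z|}z+\sup_{z\le v}\frac{|H_N(z)-z|}{1-z}.
\]
Without absolute values, the two ratios are a reverse martingale and a martingale. Put $K=[1/n,1-1/n]$. Doob's inequality and the binomial moments give
\[
\E w(v)^2\lesssim\frac1{nv(1-v)}\quad(0<v<1),\qquad \E w(v)^4\lesssim\frac1{\{nv(1-v)\}^2}\quad(v\in K).
\]
By the inequalities of Jensen and Minkowski,
\begin{equation}\label{mom}
\E\int_{K^c}(1+|w|^{3/2})+\E\int_K(|w|^3+w^4)\lesssim\frac1n,\qquad
\E\Bigl(\int_Kw^2\Bigr)^2\lesssim\Bigl(\frac{\log n}n\Bigr)^2 .
\end{equation}
We have $\int w=0$ and $(1+w)\log(1+w)-w\lesssim w^2\wedge|w|^{3/2}$. Hence
\begin{equation}\label{KL}
\E\int(1+w)\log(1+w)\lesssim\frac{\log n}n .
\end{equation}

The central limit theorem of Groeneboom and Pyke (1983) implies that $(N/\log N)\int_0^1w^2\to1$ in probability. Also $1+w(0+)=\sup_zH_N(z)/z=O_p(1)$ by the maximal inequality, so $N\int_{K^c}w^2=O_p(1)$. With the second bound in (\ref{mom}), we obtain, uniformly in $N\in[n/2,n]$,
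\begin{equation}\label{GP}
\E\Bigl|\frac N{\log N}\int_Kw^2-1\Bigr|\to0 .
\end{equation}

\emph{Step 2: the upper bound.} Let $\mathcal O$ be generated by the order statistics, so that $\hat P_nf=\E[f(V_1,\dots,V_m)\mid\mathcal O]$. For $i\le m$, let $\bar H_i$ and $w_i$ be the majorant and the function of Step 1 for the sample $V_i,\dots,V_n$. Let $R_i$ be the rank of $V_i$ in that sample. With further independent uniform variables $\omega_i$, put
\[
V_i'=\bar H_i^{-1}\Bigl(\frac{R_i-\omega_i}{n-i+1}\Bigr)\le V_i .
\]
Let $\mathcal F_i$ be generated by $\mathcal O$ and $(V_j,\omega_j)_{j\le i}$. Given $\mathcal F_{i-1}$, the function $w_i$ is known and $R_i$ is uniform, so $V_i'$ has density $1+w_i$.

Put $\mathcal L=\prod_{i\le m}(1+w_i(V_i'))$. Successive conditioning gives $\E[f(V')/\mathcal L\mid\mathcal O]\le Pf$ for all $f\ge0$. For nonincreasing $f$ we also have $f(V_1,\dots,V_m)\le f(V')$. Therefore $D\le\E[(1-1/\mathcal L)_+\mid\mathcal O]$, and
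\begin{equation}\label{up}
\E D\le\E(1-1/\mathcal L)_+ .
\end{equation}

Let $Y=\mathcal L^{-1/2}$. Then $\E Y^2\le1$ and $(1-Y^2)_+\le2|1-Y|$. By (\ref{KL}),
\[
\E(1-Y)^2\le2\E(1-Y)\le\E\log\mathcal L\lesssim m\log n/n .
\]
This proves (i).

For (ii), note that $m/n\to0$. By (\ref{mom}), all the $V_i'$ lie in $K$ with probability tending to one. Put $\zeta_i=(w_i\bm1_K)(V_i')$ and $\mu_i=\E[\zeta_i\mid\mathcal F_{i-1}]$. Then
\[
\mu_i=\int_Kw_i^2-\int_{K^c}w_i,\qquad\E[\zeta_i^2\mid\mathcal F_{i-1}]=\int_K(w_i^2+w_i^3).
\]
By (\ref{mom}) and (\ref{GP}), the three sums $\sum\mu_i$, $\sum|\mu_i|$ and $\sum\E[\zeta_i^2\mid\mathcal F_{i-1}]$ tend to $\lambda$ in probability, and $\sum\E|\zeta_i|^3\to0$. The last relation shows that $\max|\zeta_i|$ and $\max|\mu_i|$, and hence $\sum\mu_i^2$, tend to zero in probability. With Burkholder's inequality for the exponent $3/2$, it also gives $\sum\zeta_i^2\stackrel p\to\lambda$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) now yields
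\[
\log\mathcal L=\sum_i\zeta_i-\frac12\sum_i\zeta_i^2+o_p(1)\leadsto N(\lambda/2,\lambda).
\]
So (\ref{up}) gives
\begin{equation}\label{limsup}
\limsup_n\E D\le\Phi(\sqrt\lambda/2)-\Phi(-\sqrt\lambda/2).
\end{equation}

\emph{Step 3: the lower bound.} The function $w_1$ is nonincreasing, and so is the indicator of
\[
A=\Bigl\{v\in(0,1)^m:\sum_{i\le m}w_1(v_i)>\lambda/2\Bigr\}.
\]
The majorant agrees with the empirical distribution function at the ends of its linear pieces. Hence $w_1$ has the same law under $F_n$ as under the density $1+w_1$.

Condition on the data, and draw $v_1,\dots,v_m$ independently with density $1$ or $1+w_1$. By (\ref{mom}) and (\ref{GP}), the following limits hold in probability. The chance that some $v_i$ falls outside $K$ tends to zero. The mean of $\sum_i(w_1\bm1_K)(v_i)$ tends to $0$ for the first density and to $\lambda$ for the second. In both cases its variance tends to $\lambda$, and the sum of the absolute third moments tends to zero. The Berry--Esseen theorem gives
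\[
P(A)\stackrel p\to\Phi(-\sqrt\lambda/2),\qquad P_n^*(A)\stackrel p\to\Phi(\sqrt\lambda/2).
\]

Now apply Lemma 2 to the numbers $w_1(V_1),\dots,w_1(V_n)$ and to $\bm1_{\{x_1+\dots+x_m>\lambda/2\}}\in\M_m$. It gives $|\hat P_n(A)-P_n^*(A)|\lesssim\sqrt{m/n}\to0$. Thus $D\ge2\Phi(\sqrt\lambda/2)-1-o_p(1)$. Since $0\le D\le1$, this and (\ref{limsup}) prove (ii). \qed

\end{document}
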